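\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\OBJ}{\operatorname{OBJ}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{Optimal Merging Mechanisms for Ads and Organic Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A product on an e-commerce page can appear as a paid ad or as a free organic item, but not as both. The platform seeks an incentive compatible and individually rational mechanism that maximizes revenue plus user experience. For deterministic mechanisms with $n$ items, $k$ identical slots and independent regular priors, An, Li, Qi and Zhang (2025) proved that their generalized change mechanism is $1/2$-approximate, and left the optimal mechanism open. This paper determines it for all $n$ and $k$. We first express the objective through an index known from allocation with costly verification, and obtain an optimal mechanism that needs only one sort. Next, we show that the generalized change mechanism, with ads of negative contribution left out, is this mechanism, which raises its guarantee from $1/2$ to $1$. Finally, for heterogeneous slots that scale clicks and user experience by a common factor, we give two randomized mechanisms that are truthful in expectation. The first is optimal among mechanisms in which a higher bid never buys more organic exposure. The second is optimal among all randomized Bayesian incentive compatible and individually rational mechanisms, provided that the priors have smooth, positive, non-increasing densities and non-decreasing hazard rates.
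\end{abstract}

\section{Introduction}

Most shoppers on an e-commerce platform meet its products through a page of search results. Part of that page is sold to advertisers and brings revenue. The rest consists of organic items, which are shown free of charge because users like them. Both parts compete for the same few slots, so the platform needs one rule that weighs them against each other.

The difficulty is that a product is often a candidate for both parts, and should be shown only once. Its owner prefers the organic form, which costs nothing and attracts more clicks. If the platform chose whichever form was worth more at the submitted bid, an owner could lower her bid and turn her ad into a free listing. Ranking all ads and organic items by their contributions is therefore not incentive compatible.

\citet{Li24} formalized this problem for one slot, and \citet{An25} extended it to $n$ items and $k$ slots. The generalized fix mechanism of An et al.\ is $(4/5)^3$-approximate for three items and two slots, and $\binom{n-k}{k}/\binom nk$-approximate for identical distributions. Their generalized change (G-CHANGE) mechanism searches over all ordered sets of $k$ items. They prove that it is optimal for three items and two slots, and $1/2$-approximate in general. To our knowledge, no better general guarantee has been stated for this problem.

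These results leave three questions, the first and last of which were posed by An et al.: 1.~What is the optimal merging mechanism? 2.~How much does G-CHANGE really lose, and is its search necessary? 3.~What can be achieved when the slots are heterogeneous?

\subsection{Main Contribution}

We answer the first two questions completely, and the third for randomized mechanisms under the conditions below. Priors are independent and regular throughout. Let $a_i$ be the contribution of item $i$ as an ad, which depends on its bid, and let $o_i$ be its contribution as an organic item. The \emph{organic index} $\tau_i$ solves $\E[\max\{a_i,\tau_i\}]=o_i$.

\begin{itemize}
\item \textbf{INDEX mechanism}: Items are ranked by the score $\max\{a_i,\tau_i\}$, and a displayed item is organic exactly when it would also be displayed with a zero bid. For identical slots and all $n$ and $k$, this is an optimal deterministic incentive compatible (IC) and individually rational (IR) mechanism (Theorem~\ref{thm:index}). Under non-degeneracy conditions it is the only one, up to null sets (Theorem~\ref{thm:unique}).

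\item \textbf{G-CHANGE mechanism}: The $k$ items of largest index, in decreasing order of index, form a best ordered set. With this set, and with ads of negative contribution left out, G-CHANGE coincides with INDEX (Theorem~\ref{thm:change}). Its ratio is thus $1$, and the search over $n!/(n-k)!$ ordered sets reduces to solving $n$ scalar equations.

\item \textbf{SPLIT and LOTTERY mechanisms}: When a slot scales clicks and user experience by a common factor, we assign slots deterministically and randomize only the displayed forms. SPLIT is optimal among Bayesian IC and IR mechanisms in which expected organic exposure does not increase with the bid. For generic click-through rates, these include all deterministic IC and IR mechanisms (Theorem~\ref{thm:split}). LOTTERY is optimal among all Bayesian IC and IR mechanisms when each density is continuously differentiable, positive and non-increasing, and has a non-decreasing hazard rate (Theorem~\ref{thm:lottery}). It can strictly exceed the deterministic optimum even with one slot.
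\end{itemize}

\subsection{Related Works}

The closest papers are \citet{An25}, whose model we adopt, and \citet{Li24}, who introduced the form stability property that we use. Other studies combine ads with organic content through a Myerson-like ranking \citep{Li23}, virtual bids \citep{Carrion23} or learned mechanisms \citep{Ma25}. Our model of heterogeneous slots follows the position auctions of \citet{EOS07} and \citet{Varian07}.

The index comes from a second line of research, on allocation without money by a principal who can verify reports at a cost. \citet{BDL14} use this index to describe the optimal favored-agent mechanism for one object, and \citet{EK19} give a simpler proof. \citet{BDL19} and \citet{CHL23} treat several identical objects, and \citet{HL26} obtain score-based mechanisms for vertical assignment. Verifying a report exactly when it is decisive also appears in \citet{EK20}. The same index is the backup value of \citet{Doval18} in Pandora's box problem, and the accounting in Proposition~\ref{prop:identity} is in the style of \citet{KWW16}.

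Our starting observation is that these two lines meet. For deterministic mechanisms and identical slots, displaying an ad plays the role of verifying a winner, and the loss in user experience is the verification cost. Under this translation, INDEX is the favored-agent rule for several objects, so we claim no novelty for the index or for that rule. What is new is the translation, the resulting solution of the merging problem, and the optimality of G-CHANGE. With heterogeneous slots or randomization, form stability fails and the translation no longer applies. The upper bounds of Section~\ref{sec:random} must then account for payments and for the two click-through rates, and LOTTERY needs a different score. Our proofs use no result from the verification literature.

\section{Model and Preliminaries}

\subsection{Merging Mechanism}

There are $n$ items and $k\le n$ identical slots. Item $i$ has click-through rate $\alpha_i^A$ and user experience $\gamma_i^A$ as an ad. As an organic item it has $\alpha_i^O$ and $\gamma_i^O$. These numbers are public, with $0<\alpha_i^A<\alpha_i^O$ and $0\le\gamma_i^A\le\gamma_i^O$.

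Owner $i$ has a private value $b_i$ per click. The values are independent, and $b_i$ has a distribution $F_i$ with density $f_i$ and support $[0,B_i]$. Each $F_i$ is regular, meaning that $\phi_i(t)=t-(1-F_i(t))/f_i(t)$ is non-decreasing. We allow $\phi_i(0)=-\infty$, with the convention $0\cdot(-\infty)=0$. All rules are measurable.

\begin{definition}[Merging Mechanism]
A merging mechanism $\M=(x,y,p)$ maps each bid profile $\bb$ to ad indicators $x_i(\bb)\in\{0,1\}$, organic indicators $y_i(\bb)\in\{0,1\}$, and prices $p_i(\bb)\ge0$ per ad click. Writing $z_i=x_i+y_i$, we require $z_i\le1$ for all $i$ and $\sum_i z_i\le k$.
\end{definition}

The expected clicks and the expected payment of owner $i$ are
\[
X_i=\alpha_i^Ax_i+\alpha_i^Oy_i
\qquad\text{and}\qquad
P_i=p_i\alpha_i^Ax_i .
\]

\begin{definition}[IC and IR]
A mechanism is IC if, for all $i$, $\bb$ and $b_i'$,
\[
b_iX_i(\bb)-P_i(\bb)\ge b_iX_i(b_i',\bb_{-i})-P_i(b_i',\bb_{-i}).
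\]
It is IR if $p_i(\bb)\le b_i$ for all $i$ and $\bb$.
\end{definition}

The objective is revenue plus user experience:
\[
\OBJ(\M)=\sum_{i=1}^n\E\big[P_i+\gamma_i^Ax_i+\gamma_i^Oy_i\big].
\]
We call the $i$-th summand the expected contribution of item $i$. Let $\OPT$ be the supremum of $\OBJ$ over IC and IR merging mechanisms. Following \citet{An25}, put
\[
a_i=a_i(b_i)=\alpha_i^A\phi_i(b_i)+\gamma_i^A,
\qquad o_i=\gamma_i^O,
\]
and let ${\max}^{(k)}$ denote the sum of the $k$ largest entries of a list, with ${\max}^{(0)}=0$. We write $u^+=\max\{u,0\}$.

\subsection{Characterization of IC and IR}

We need two known facts. The first is stated for one owner, so that it applies both when the other bids are fixed and when they are averaged out.

\begin{lemma}[\citealp{Myerson81}]\label{lem:myerson}
Let $X,P:[0,B_i]\to[0,\infty)$ with $P(0)=0$. Then $tX(t)-P(t)\ge tX(t')-P(t')$ for all $t,t'$ if and only if $X$ is non-decreasing and
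\begin{equation}\label{eq:payment}
P(t)=tX(t)-\int_0^tX(s)\,ds .
\end{equation}
In that case $\E[P(b_i)]=\E[\phi_i(b_i)X(b_i)]$.
\end{lemma}

The condition $P(0)=0$ follows from $0\le p_i\le b_i$. Taking $X\equiv1$ gives $\E[\phi_i]=0$, and hence $\E[a_i]=\gamma_i^A\le o_i$.

\begin{lemma}[Form Stability; \citealp{Li24}]\label{lem:stability}
In an IC merging mechanism, if $y_i(b_i',\bb_{-i})=1$ for some $b_i'$, then $y_i(b_i,\bb_{-i})=1$ for every $b_i>0$.
\end{lemma}

\begin{proof}
Reporting $b_i'$ gives utility $b_i\alpha_i^O$. Any outcome other than an organic display gives at most $b_i\alpha_i^A$, which is smaller.
\end{proof}

\section{Organic Indices in the Optimal Mechanisms}

We begin with a formula for the objective of an arbitrary mechanism. By form stability, an organic display does not depend on the item's own bid. We may therefore credit it with any function of that bid whose mean is $o_i$. We choose a function that dominates $a_i$ and agrees with it at high bids.

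\begin{definition}[Organic Index and Score]
The organic index $\tau_i$ is the largest $t\in[-\infty,\infty)$ with $\E[\max\{a_i,t\}]=o_i$. The score of item $i$ is
\[
\kappa_i=\kappa_i(b_i)=\max\{a_i(b_i),\tau_i\}.
\]
\end{definition}

\begin{lemma}\label{lem:index}
The index exists. The score is non-decreasing, with $\kappa_i(0)=\tau_i$ and $\E[\kappa_i]=o_i$. Moreover, $\E[\max\{a_i,t\}]>o_i$ for all $t>\tau_i$.
\end{lemma}

\begin{proof}
The function $t\mapsto\E[\max\{a_i,t\}]$ is continuous and non-decreasing on $[-\infty,\infty)$, and it is at least $t$. At $t=a_i(0)$ it equals $\E[a_i]\le o_i$. So it takes the value $o_i$ at a largest point $\tau_i\in[a_i(0),o_i]$. All the claims follow.
\end{proof}

For example, let $b_i$ be uniform on $[0,B_i]$ and put $\Delta_i=\gamma_i^O-\gamma_i^A$. Then $\tau_i=o_i-\big(\sqrt{\alpha_i^AB_i}-\sqrt{\Delta_i}\big)^2$ if $\Delta_i\le\alpha_i^AB_i$, and $\tau_i=o_i$ otherwise. The index thus discounts the organic value of an item that could make a valuable ad.

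\begin{proposition}\label{prop:identity}
Every IC and IR merging mechanism satisfies
\begin{equation}\label{eq:identity}
\OBJ(\M)=\E\Big[\sum_i\kappa_iz_i\Big]-\E\Big[\sum_i(\kappa_i-a_i)x_i\Big].
\end{equation}
\end{proposition}

\begin{proof}
Fix $i$ and $\bb_{-i}$, and take expectations over $b_i$. Lemma~\ref{lem:stability} leaves two cases.

In the first case, $y_i=1$ for all $b_i>0$. Then $z_i=1$ and $x_i=0$ almost surely, and the expected contribution is $o_i=\E[\kappa_iz_i]$.

In the second case, $y_i=0$ for all $b_i$. Then $z_i=x_i$ and $X_i=\alpha_i^Ax_i$. By Lemma~\ref{lem:myerson}, the expected contribution is $\E[a_ix_i]=\E[\kappa_iz_i]-\E[(\kappa_i-a_i)x_i]$.

Now average over $\bb_{-i}$ and sum over $i$.
\end{proof}

Since $\kappa_i\ge a_i$ and at most $k$ items are displayed, we obtain an upper bound together with its equality conditions.

\begin{corollary}\label{cor:upper}
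Every IC and IR merging mechanism satisfies
\[
\OBJ(\M)\le\E\big[{\max}^{(k)}\{\kappa_1^+,\dots,\kappa_n^+\}\big].
\]
Equality holds if and only if, almost surely:
\begin{enumerate}
\item the displayed set has the largest total score among all sets of at most $k$ items;
\item every item displayed as an ad has $a_i\ge\tau_i$.
\end{enumerate}
\end{corollary}

\section{Index Mechanism}\label{sec:index}

The two conditions of Corollary~\ref{cor:upper} can be met together. An item that wins with $a_i\le\tau_i$ has its lowest possible score, so it wins at every bid and can be made organic without harming incentives. From now on, number the items so that
\[
\tau_1\ge\tau_2\ge\dots\ge\tau_n .
\]

\begin{definition}[INDEX Mechanism]
Rank the items by decreasing score, with ties in favor of the smaller item number. Set $z_i(\bb)=1$ if item $i$ is among the first $k$ and $\kappa_i\ge0$, and set $z_i(\bb)=0$ otherwise. The mechanism $\M^{\mathrm{ind}}$ uses
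\[
y_i(\bb)=z_i(0,\bb_{-i}),\qquad x_i(\bb)=z_i(\bb)-z_i(0,\bb_{-i}),
\]
and charges a displayed ad the price $\inf\{t:z_i(t,\bb_{-i})=1\}$.
\end{definition}

Given the indices and scores, the page is found in $O(n\log n)$ time. After sorting, a displayed item is organic if its index is non-negative and would still rank ahead of the item in position $k+1$, when there is one.

\begin{theorem}\label{thm:index}
For $n$ items, $k$ identical slots and independent regular priors, $\M^{\mathrm{ind}}$ is an IC and IR merging mechanism, and
\[
\OBJ(\M^{\mathrm{ind}})=\OPT=\E\big[{\max}^{(k)}\{\kappa_1^+,\dots,\kappa_n^+\}\big].
\]
\end{theorem}

\begin{proof}
Fix $i$ and $\bb_{-i}$. Since $\kappa_i$ is non-decreasing in $b_i$, so is $z_i$. Hence $x_i\in\{0,1\}$, and the mechanism is feasible.

If $z_i(0,\bb_{-i})=1$, the item is organic and free at every bid. Otherwise it is never organic, and its owner faces a monotone rule for an ad sold at the critical bid. Both cases are IC and IR.

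The first condition of Corollary~\ref{cor:upper} holds by construction. For the second, suppose that $x_i(\bb)=1$. Then $z_i(\bb)\ne z_i(0,\bb_{-i})$, so $\kappa_i(b_i)\ne\kappa_i(0)=\tau_i$. This means that $a_i>\tau_i$. The upper bound is therefore attained.
\end{proof}

\citet{An25} show that with three items and two slots, the optimal mechanism gives the organic forms a fixed order of priority. Such an order exists for all $n$ and $k$, and it is the order of the indices. For $t\le k$, define the cutoff
\[
c_t=\text{the $(k-t+1)$-th largest of }a_{t+1}^+,\dots,a_n^+,
\]
with $c_t=0$ if $n=k$.

\begin{proposition}\label{prop:order}
The INDEX mechanism has the following properties.
\begin{enumerate}
\item Item $t$ is organic if and only if $t\le k$ and $\tau_t\ge c_t$. In particular, $y_t$ depends only on $b_{t+1},\dots,b_n$.
\item The organic items form a set $\{1,\dots,s\}$ with $0\le s\le k$.
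\item The ads are found by ranking the items $j>s$ by decreasing $a_j$, with ties in favor of the smaller number, and keeping those among the first $k-s$ that have $a_j\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let item $t$ bid zero, so that its score is $\tau_t$. Every $j<t$ ranks ahead of it. An item $j>t$ has $\tau_j\le\tau_t$, so it ranks ahead exactly when $a_j>\tau_t$. Thus $y_t=1$ exactly when $t\le k$, $\tau_t\ge0$, and at most $k-t$ of $a_{t+1},\dots,a_n$ exceed $\tau_t$. This is the first statement.

Deleting one entry from a list leaves its $(k-t)$-th largest entry at least as large as the former $(k-t+1)$-th. Hence $c_t\le c_{t+1}$ for $t<k$. Since $\tau_t\ge\tau_{t+1}$, the second statement follows.

Finally, every displayed ad has $\kappa_j=a_j$. Lowering the scores of the undisplayed items from $\kappa_j$ to $a_j$ does not change the displayed set, which gives the third statement.
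\end{proof}

Apart from degenerate cases, every optimal mechanism has this structure.

\begin{theorem}\label{thm:unique}
In the setting of Theorem~\ref{thm:index}, suppose that every $\phi_i$ is strictly increasing, that $\gamma_i^A<\gamma_i^O$ for every $i$, and that the indices are distinct and nonzero. Then every optimal mechanism has the allocation rules of $\M^{\mathrm{ind}}$ almost everywhere.
\end{theorem}

\begin{proof}
The only possible atom of $\kappa_i$ is $\tau_i$. By independence, the scores are almost surely distinct and nonzero. The first condition of Corollary~\ref{cor:upper} then determines $z$ almost everywhere.

Since $\E[\kappa_i-a_i]=\gamma_i^O-\gamma_i^A>0$, the set $L_i=\{b_i:a_i(b_i)<\tau_i\}$ has positive probability. The second condition gives $y_i=z_i$ for almost all profiles with $b_i\in L_i$. By Lemma~\ref{lem:stability}, $y_i$ is constant in $b_i>0$. It is therefore determined almost everywhere, and so is $x_i=z_i-y_i$.
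\end{proof}

\section{Generalized Change Mechanism}

We now return to the G-CHANGE mechanism. The analysis of \citet{An25} treats the $a_i$ as non-negative. To cover the whole model, we use $a_i^+$ in their recursion and leave a slot empty rather than display an ad with $a_i<0$.\footnote{Some such convention is needed for any positive guarantee. If $n=k=1$ and $\gamma_1^A=\gamma_1^O=0$, always filling the slot earns $0$, while $\OPT>0$.} When all $a_i\ge0$, the definition below is theirs up to ties among ads. In their notation, $S_t=o_{i_t}+R_t$ and $C_t=w^{\boldsymbol a}_{i_t}+R_t$.

\begin{definition}[G-CHANGE Mechanism]\label{def:change}
Let $I=(i_1,\dots,i_k)$ be an ordered set of items, and let $I_t=\{i_1,\dots,i_t\}$. Put $W_0={\max}^{(k)}\{a_1^+,\dots,a_n^+\}$, and for $t=1,\dots,k$ put
\[
S_t=\sum_{j\in I_t}o_j+{\max}^{(k-t)}\{a_j^+:j\notin I_t\},\qquad
C_t=\E_{b_{i_t}}[W_{t-1}],\qquad
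W_t=\max\{S_t,C_t\}.
\]
Let $s$ be the largest $t$ with $S_t\ge C_t$, or $0$ if there is none. The mechanism $\M_I^C$ displays the items of $I_s$ organically. It ranks the other items by decreasing $a_j$, with ties in favor of the smaller number, and displays as ads those among the first $k-s$ that have $a_j\ge0$. Ads pay their critical bids. G-CHANGE runs $\M_I^C$ for an ordered set $I$ that maximizes the objective value $\E[W_k]$.
\end{definition}

Here $S_t$ is the value of making all of $I_t$ organic, and $C_t$ is the value of reading the bid of $i_t$ and continuing. Under the index order, the recursion has a closed form.

\begin{theorem}\label{thm:change}
For $n$ items, $k$ identical slots and independent regular priors, the ordered set $I=(1,\dots,k)$ maximizes $\E[W_k]$ in Definition~\ref{def:change}. For this set, $\E[W_k]=\OPT$ and $\M_I^C=\M^{\mathrm{ind}}$. Hence G-CHANGE is optimal.
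\end{theorem}

\begin{proof}
Start with an arbitrary $I$. Let $H_t$ be the sum of the $k$ largest entries of the list consisting of $\kappa_j^+$ for $j\in I_t$ and $a_j^+$ for $j\notin I_t$. Let $\E_t$ denote expectation over the bids of the items in $I_t$. Then $H_{t-1}\le H_t$, and $\E[\kappa_j]=o_j$ gives
\begin{equation}\label{eq:stop}
S_t=\E_t\Big[\sum_{j\in I_t}\kappa_j+{\max}^{(k-t)}\{a_j^+:j\notin I_t\}\Big]\le\E_t[H_t].
\end{equation}
Since $W_0=H_0$, induction yields $W_t\le\E_t[H_t]$. By Theorem~\ref{thm:index}, $\E[W_k]\le\E[H_k]\le\OPT$.

Now take $I=(1,\dots,k)$. We prove by induction on $t\ge1$ that
\begin{equation}\label{eq:closed}
W_t=\E_t[H_t],\qquad\text{and}\qquad S_t\ge C_t\iff\tau_t\ge c_t .
\end{equation}
The induction hypothesis, or $W_0=H_0$ when $t=1$, gives $C_t=\E_t[H_{t-1}]$. Fix $b_{t+1},\dots,b_n$. This fixes $c_t$, and there are two cases.

\emph{Case 1: $\tau_t\ge c_t$.} Each of $\kappa_1,\dots,\kappa_t$ is at least $c_t\ge0$. These entries and the $k-t$ largest remaining ones are thus $k$ largest entries of the list. So \eqref{eq:stop} is an equality, and $S_t=\E_t[H_t]\ge C_t$.

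\emph{Case 2: $\tau_t<c_t$.} We first show that $H_t=H_{t-1}$. If $\tau_t\le0$, then $\kappa_t^+=a_t^+$ and the two lists agree. If $\tau_t>0$, then the $t-1$ earlier entries and $k-t+1$ later entries are at least $\tau_t$. Raising entry $t$ from $a_t^+$ to $\max\{a_t^+,\tau_t\}$ therefore does not change the sum of the $k$ largest. Hence $C_t=\E_t[H_t]$. Next,
\[
H_t\ge\sum_{j<t}\kappa_j+{\max}^{(k-t)}\{a_j^+:j>t\}+\max\{a_t,c_t\}.
\]
Taking expectations and using Lemma~\ref{lem:index}, we get
\[
C_t\ge S_t-o_t+\E_{b_t}[\max\{a_t,c_t\}]>S_t .
\]

This proves \eqref{eq:closed}. For $j>k$, all of $\kappa_1^+,\dots,\kappa_k^+$ are at least $\tau_j$, so replacing $a_j^+$ by $\kappa_j^+$ does not change $H_k$. Thus $\E[W_k]=\E[H_k]=\OPT$. Finally, \eqref{eq:closed} and Proposition~\ref{prop:order} show that $\M_I^C$ and $\M^{\mathrm{ind}}$ display the same organic items and the same ads at every profile. Their critical bids agree as well.
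\end{proof}

\section{Randomized Mechanisms for Heterogeneous Slots}\label{sec:random}

So far all slots have been equal. Now let a page be described by an exposure vector $z$ from a finite set $\Z\subseteq[0,1]^n$ that contains $0$. Exposure $z_i$ multiplies both the click-through rate and the user experience of the form in which item $i$ appears. For slots with factors $\beta_1\ge\dots\ge\beta_k$, an item in slot $s$ has exposure $\beta_s$.

We also allow the mechanism to draw the exposure vector, the forms and the prices at random. In every realization, each item has at most one form and only ad clicks are charged. IR requires every realized price to lie in $[0,b_i]$. The symbols $x_i$ and $y_i$ now denote expected ad and organic exposure, and $P_i$ denotes the expected payment. The formulas for $z_i$, $X_i$ and $\OBJ$ are unchanged.

A mechanism is \emph{truthful in expectation} if the IC inequality holds for these expectations at every $\bb_{-i}$. It is \emph{Bayesian IC} if the inequality holds for the \emph{interim} rules, which are averaged over $\bb_{-i}$ as well.

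When discussing one owner, we drop the subscript and view all quantities as functions of her bid $t$. For $t>0$, let $\bar X(t)=\frac1t\int_0^tX(s)\,ds$. The inequality in the next lemma takes the place of form stability.

\begin{lemma}\label{lem:implement}
In a Bayesian IC and IR mechanism, the interim rules of every owner satisfy
\begin{equation}\label{eq:conditions}
X\text{ is non-decreasing},\qquad \alpha^Oy(t)\le\bar X(t)\quad\text{for all }t>0,
\end{equation}
and her expected contribution is $\E[\phi X+\gamma^Ax+\gamma^Oy]$.

Conversely, let $z(\bb)\in\Z$ and $0\le y_i(\bb)\le z_i(\bb)$, and put $x_i=z_i-y_i$. If \eqref{eq:conditions} holds for every $i$ and $\bb_{-i}$, then these rules are realized by a mechanism that is truthful in expectation and IR.
\end{lemma}

\begin{proof}
The payment \eqref{eq:payment} equals $t(\alpha^Ax+\alpha^Oy-\bar X)$. It is non-negative when $X$ is non-decreasing, and it is at most $t\alpha^Ax$ exactly when $\alpha^Oy\le\bar X$. IR implies $P\le t\alpha^Ax$, so the first part follows from Lemma~\ref{lem:myerson}.

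For the converse, use the vector $z(\bb)$. Display each item with $z_i>0$ organically with probability $y_i/z_i$, and as an ad otherwise. Define $P_i$ by \eqref{eq:payment}, so that $0\le P_i\le b_i\alpha_i^Ax_i$. When $x_i>0$, charge $P_i/(\alpha_i^Ax_i)\in[0,b_i]$ per ad click. Lemma~\ref{lem:myerson} gives truthfulness.
\end{proof}

Given non-decreasing score functions $s_i(b_i)$, let $z^s(\bb)$ maximize $\sum_is_iz_i$ over $\Z$, with a fixed tie-breaking rule that depends only on the scores. For slots with factors $\beta_1\ge\dots\ge\beta_k$, this is done by sorting. The exposure $z_i^s$ is non-decreasing in $b_i$. Indeed, suppose that $z$ and $z'$ are chosen at finite scores $s_i<s_i'$, with the other scores fixed. Adding the two optimality inequalities gives $(s_i'-s_i)(z_i'-z_i)\ge0$. A score of $-\infty$ gives exposure $0$.

\subsection{Split Mechanism}

The direct extension of INDEX makes organic the exposure that an owner would receive with a zero bid, and sells the rest as an ad.

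\begin{definition}[SPLIT Mechanism]
The SPLIT mechanism uses $z(\bb)=z^\kappa(\bb)$ and $y_i(\bb)=z_i^\kappa(0,\bb_{-i})$, realized as in Lemma~\ref{lem:implement}.
\end{definition}

We say that a mechanism \emph{does not sell organic exposure} if the interim organic exposure of each owner $i$ is non-increasing on $(0,B_i]$.

\begin{theorem}\label{thm:split}
For independent regular priors and any $\Z$, SPLIT is truthful in expectation and IR, and its objective is $\E[\max_{z\in\Z}\sum_i\kappa_iz_i]$. It is optimal among Bayesian IC and IR mechanisms that do not sell organic exposure. This class contains all deterministic IC and IR mechanisms if
\begin{equation}\label{eq:generic}
\alpha_i^Az_i\ne\alpha_i^Oz_i'\qquad\text{for all $i$ and all $z,z'\in\Z$ with $z_i,z_i'>0$.}
\end{equation}
\end{theorem}

\begin{proof}
Fix an owner and the other bids. Under SPLIT, $y$ is constant, and $x$ is non-negative and non-decreasing. So \eqref{eq:conditions} holds. Also, $x(t)>0$ implies $\kappa(t)\ne\kappa(0)$, and hence $\kappa(t)=a(t)$. Since $\E[\phi]=0$ and $\E[\kappa]=o$, the expected contribution is $\E[ax]+oy=\E[\kappa z]$. This gives the stated objective.

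Next, take the interim rules of any mechanism in the class. The function
\[
d=\alpha^O\phi+o-\kappa=\min\big\{(\alpha^O-\alpha^A)\phi+o-\gamma^A,\ \alpha^O\phi+o-\tau\big\}
\]
is non-decreasing on $(0,B]$ and has mean zero. Since $y$ is non-increasing, Chebyshev's covariance inequality gives $\E[d\cdot y]\le\E[d]\,\E[y]=0$. The expected contribution is therefore
\[
\E[ax+(\alpha^O\phi+o)y]\le\E[\kappa z]+\E[d\cdot y]\le\E[\kappa z].
\]
At every profile, the expected exposure vector lies in the convex hull of $\Z$. Summing over the owners thus proves optimality.

Finally, consider a deterministic IC and IR mechanism and fix the other bids. If $y(t)>0$ for some $t>0$, then $P(t)=0$. By \eqref{eq:payment} and monotonicity, $X$ equals $\alpha^Oy(t)$ on all of $(0,t]$. By \eqref{eq:generic}, no ad yields this number of clicks, so $y$ is constant on $(0,t]$. Hence $y$ is non-increasing on $(0,B]$, and averaging over the other bids preserves this.
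\end{proof}

If $\Z\subseteq\{0,1\}^n$, then SPLIT is deterministic and \eqref{eq:generic} is automatic. So we also obtain the optimal deterministic mechanism under any restriction on which sets of items may share a page, as long as the empty page is allowed.

\subsection{Lottery Mechanism}

An unrestricted mechanism can reward a high bid with a larger chance of an organic display, and collect the value of that reward through the ad price. Condition \eqref{eq:conditions} limits this reward in terms of the clicks offered to all lower bids. The score must therefore account for the effect of each bid's exposure on higher bids. We construct such a score for the following priors, which include the uniform and truncated exponential distributions.

\begin{definition}[Tame Prior]
A prior is tame if its density $f$ is continuously differentiable, positive and non-increasing on $[0,B]$, and its hazard rate $f/(1-F)$ is non-decreasing.
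\end{definition}

For one owner, put
\[
\delta=1-\frac{\alpha^A}{\alpha^O}\in(0,1),\qquad
g=\frac{\gamma^O-\gamma^A}{\alpha^O},\qquad
h(u)=(\delta u+g)^+ .
\]

\begin{lemma}\label{lem:psi}
For a tame prior, there are $\theta\in[0,B]$ and a continuous non-decreasing function $\psi:[0,B]\to\mathbb R$, constant on $[0,\theta]$ and with $\psi(B)>0$, such that every non-decreasing $X:[0,B]\to[0,\infty)$ satisfies
\begin{equation}\label{eq:psi}
\E\big[\phi X+h(\psi)\bar X\big]\le\E[\psi X].
\end{equation}
Equality holds if $X$ is constant on $(0,\theta]$.
\end{lemma}

The appendix proves the lemma and constructs $\psi$ from a scalar differential equation that involves only this owner's data. The function $\psi$ now replaces the virtual value.

\begin{definition}[LOTTERY Mechanism]
Let $\sigma_i=\alpha_i^A\psi_i+\gamma_i^A$ and $\rho_i=\inf\{t:h_i(\psi_i(t))>0\}$. The LOTTERY mechanism uses $z(\bb)=z^\sigma(\bb)$. With
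\[
V_i(\bb)=\alpha_i^A\int_0^{b_i}z_i(s,\bb_{-i})\left(\frac{\max\{b_i,\rho_i\}}{\max\{s,\rho_i\}}\right)^{\delta_i}ds,
\]
it sets $y_i(\bb)=V_i(\bb)/(\alpha_i^Ob_i)$ if $b_i>\rho_i$, and $y_i(\bb)=0$ otherwise. These rules are realized as in Lemma~\ref{lem:implement}.
\end{definition}

\begin{theorem}\label{thm:lottery}
For independent tame priors and any $\Z$, LOTTERY is truthful in expectation and IR, and its objective is $\E[\max_{z\in\Z}\sum_i\sigma_iz_i]$. It is optimal among all randomized Bayesian IC and IR mechanisms.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take the interim rules of one owner in any Bayesian IC and IR mechanism, and put $Y=\alpha^Oy$. Then $X=\alpha^Az+\delta Y$. By Lemma~\ref{lem:implement}, we have $0\le Y\le\bar X$, and the expected contribution is
\begin{align}
\E[\phi X+\gamma^Az+gY]
&=\E[\sigma z]+\E\big[\phi X+(\delta\psi+g)Y-\psi X\big]\notag\\
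&\le\E[\sigma z]+\E\big[\phi X+h(\psi)\bar X-\psi X\big]
\le\E[\sigma z].\label{eq:chain}
\end{align}
The last step is Lemma~\ref{lem:psi}. Summing over the owners bounds the objective by $\E[\max_{z\in\Z}\sum_i\sigma_iz_i]$.

\emph{Feasibility and incentives.} Now consider LOTTERY, and fix an owner and the other bids. Substituting $s=ut$ gives, for $t>0$,
\[
\frac{V(t)}t=\alpha^A\int_0^1z(ut)\left(\frac{\max\{t,\rho\}}{\max\{ut,\rho\}}\right)^{\delta}du .
\]
The fraction inside the integral is non-decreasing in $t$ and at most $1/u$. Since $z$ is non-decreasing, $V(t)/t$ is non-decreasing and at most $\alpha^Az(t)/(1-\delta)=\alpha^Oz(t)$. It follows that $0\le y\le z$, and that $Y=\mathbf 1[t>\rho]\,V/t$ and $X=\alpha^Az+\delta Y$ are non-decreasing.

The function $V$ is locally absolutely continuous on $(0,B]$ and tends to $0$ at $0$. Differentiating its definition gives $V'=\alpha^Az+\delta Y=X$ almost everywhere. Hence $\bar X=V/t$, and
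\begin{equation}\label{eq:binding}
Y=\mathbf 1[t>\rho]\,\bar X .
\end{equation}
So \eqref{eq:conditions} holds and Lemma~\ref{lem:implement} applies.

\emph{Equality.} We have $\delta\psi+g>0$ for $t>\rho$, and $h(\psi)=0$ for $t<\rho$. By \eqref{eq:binding}, the first inequality in \eqref{eq:chain} is an equality.

For the second, note that $z$ is constant on $[0,\theta]$ because $\psi$ is. For the same reason, either $\rho=0$ or $\rho\ge\theta$. On $(0,\theta]$, we have $Y=\alpha^Oz$ in the first case and $Y=0$ in the second. Thus $X$ is constant on $(0,\theta]$, and \eqref{eq:psi} is an equality. Averaging over the other bids and summing over the owners completes the proof.
\end{proof}

By \eqref{eq:binding}, an owner who bids above $\rho$ pays exactly her bid per ad click, and all her utility comes from organic displays. For example, let $n=k=1$, $\Z=\{0,1\}$, $\gamma^A=\gamma^O=0$ and $\alpha^O=2\alpha^A$, with a uniform value on $[0,1]$. Theorem~\ref{thm:index} gives the deterministic optimum $\alpha^A/4$. The construction in the appendix gives $\rho=2^{-4/3}$ and $\psi(t)=(4t-t^{-1/2})/3$ on $[\rho,1]$. An item with bid $t>\rho$ is displayed, and it is an ad with probability $\sqrt{\rho/t}$. The objective is
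\[
\alpha^A\int_\rho^1\sqrt{\rho t}\,dt=2^{1/3}\cdot\frac{\alpha^A}{4},
\]
which is about $26\%$ above the deterministic optimum. In particular, the restriction on selling organic exposure cannot be dropped from Theorem~\ref{thm:split}.

\section{Conclusion}

We have solved the deterministic merging problem of \citet{An25} for any number of items and identical slots. One index per item determines the optimal mechanism, and the G-CHANGE mechanism attains the optimum. For heterogeneous slots, we found the optimal randomized mechanism for tame priors, and for all regular priors when organic exposure is not sold. Two problems remain open: finding the best deterministic mechanism for heterogeneous slots, and finding the unrestricted randomized optimum for priors that are not tame.

\appendix

\section{Missing Proofs in Section~\ref{sec:random}}

\subsection{Proof of Lemma~\ref{lem:psi}}

\begin{proof}
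We use three consequences of tameness. Since $f$ is non-increasing, $F(t)\ge tf(t)$, and $F(t)/t$ is non-increasing. Since the hazard rate is non-decreasing, $1+(1-F)f'/f^2\ge0$. Therefore, on any interval where a differentiable function $v$ satisfies $v'\le0$ and $v\le1-F$,
\begin{equation}\label{eq:mono}
\Big(t-\frac vf\Big)'=1-\frac{v'}f+\frac{vf'}{f^2}\ge1+\frac{(1-F)f'}{f^2}\ge0 .
\end{equation}

\emph{Step 1: reduction to step functions.}
For $X(t)=\mathbf 1[t>r]$, we have $\E[\phi X]=r(1-F(r))$ and $\bar X(t)=(1-r/t)^+$. The right side of \eqref{eq:psi} minus the left side is then
\[
D(r)=\int_r^B\big(\psi-h(\psi)\big)f\,dt-r\,w(r),
\qquad\text{where}\quad
w(r)=\int_r^B\Big(1-\frac{h(\psi(t))}t\Big)f(t)\,dt .
\]
At $r=0$, the term $r\,w(r)$ is read as $0$. For continuous $\psi$ and $r>0$,
\begin{equation}\label{eq:derivative}
w\le1-F,\qquad
w'(r)=\Big(\frac{h(\psi(r))}r-1\Big)f(r),\qquad
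D'(r)=\big(r-\psi(r)\big)f(r)-w(r).
\end{equation}

A non-negative non-decreasing $X$ equals $\int\mathbf 1[t>r]\,d\mu(r)$ for almost all $t$, where $\mu$ is a finite non-negative measure on $[0,B)$. If $X$ is constant on $(0,\theta]$, then $\mu$ has no mass on $(0,\theta)$. By Fubini's theorem, it suffices to construct $\psi$ and $\theta$ such that
\[
D\ge0\ \text{ on }[0,B],\qquad D=0\ \text{ on }\{0\}\cup[\theta,B].
\]

If $h(B)\ge B$, take $\theta=B$ and $\psi\equiv g/(1-\delta)$. Then $h(\psi)=\psi\ge B$, so $w\le0$ and $D(r)=-r\,w(r)$ has the required properties. From now on, assume that $h(B)<B$.

\emph{Step 2: construction of $\psi$.}
Consider the terminal value problem
\[
v'(t)=\Big(\frac{h(u(t))}t-1\Big)f(t),\qquad
u(t)=t-\frac{v(t)}{f(t)},\qquad v(B)=0 .
\]
Its right side is continuous, and it is globally Lipschitz in $v$, uniformly for $t$ in compact subsets of $(0,B]$. So it has a unique continuously differentiable solution on $(0,B]$. Define
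\[
K(t)=t\,v(t)-\big(h(u(t))-u(t)\big)F(t).
\]
Then $K(B)=B-h(B)>0$. Let $\theta$ be the largest zero of $K$ in $(0,B)$, or $0$ if there is none. Thus $K>0$ on $(\theta,B]$.

We claim that
\begin{equation}\label{eq:below}
h(u(t))<t\qquad\text{for all }t\in(\theta,B].
\end{equation}
This holds at $B$. If it fails somewhere, let $r\in(\theta,B)$ be the largest point with $h(u(r))=r$. Then $v'\le0$ on $[r,B]$, so $v(r)\ge0$. Hence $K(r)=v(r)\big(r-F(r)/f(r)\big)\le0$, a contradiction.

By \eqref{eq:below}, we have $-f\le v'\le0$ on $(\theta,B]$, and thus $0\le v\le1-F$ there. On this interval $u$ is bounded, and it is non-decreasing by \eqref{eq:mono}. Let $\psi_0$ be its limit as $t\downarrow\theta$. Set $\psi=\psi_0$ on $[0,\theta]$ and $\psi=u$ on $(\theta,B]$. This function is continuous and non-decreasing, and $\psi(B)=B$.

\emph{Step 3: the interval $[\theta,B]$.}
On $(\theta,B]$ we have $w=v$, so \eqref{eq:derivative} gives $D'=0$. Since $D(B)=0$, the function $D$ vanishes on $(\theta,B]$. It vanishes at $\theta$ by continuity, which also holds when $\theta=0$ because $w$ is then bounded. If $\theta=0$, the proof is complete.

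\emph{Step 4: the interval $[0,\theta]$.}
Suppose that $\theta>0$, and put $\eta=h(\psi_0)$. By \eqref{eq:below}, $0\le\eta\le\theta$. The equations $D(\theta)=0$ and $K(\theta)=0$ give
\[
\int_\theta^B\big(\psi-h(\psi)\big)f\,dt=\theta\,w(\theta)=(\eta-\psi_0)F(\theta).
\]
Since $w(\theta)\ge0$, we have $\eta\ge\psi_0$. Substituting into the definition of $D$ yields
\begin{equation}\label{eq:bottom}
D(r)=(\eta-\psi_0)F(r)-r\,w(r)\qquad\text{for }0\le r\le\theta .
\end{equation}
In particular, $D(0)=0$.

On $(\eta,\theta]$, \eqref{eq:derivative} gives $w'\le0$ and $w\le1-F$. By \eqref{eq:mono}, the function $r-w(r)/f(r)$ is non-decreasing there, and it equals $\psi_0$ at $\theta$. Hence $D'=f\cdot(r-w/f-\psi_0)\le0$ on this interval. Since $D(\theta)=0$, we get $D\ge0$ on $[\eta,\theta]$.

If $\eta>0$, it remains to treat $(0,\eta]$. There $w'\ge0$ and $F(r)/r$ is non-increasing. By \eqref{eq:bottom}, $D(r)/r$ is non-increasing, so $D(r)/r\ge D(\eta)/\eta\ge0$.
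\end{proof}

\end{document}
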